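# Evaluating Index-Based Treatment Allocation Beyond the End of the Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial of an allocation policy ends after a few weeks, but the effect of a treatment can last much longer. We determine how far past its end a trial can evaluate the policy when every agent follows its own unknown Markov chain on $S$ states. Suppose that $k$ agents are treated and followed for $T$ weeks. For every fixed $S$, the minimax error for the average effect over $H\ge 2T$ weeks is, up to constant factors,
$$\exp\big(-\Theta(T\min\{T,\log k\}/H)\big).$$
Consistent evaluation is therefore possible exactly when $H=o(T\min\{T,\log k\})$. We assume nothing about mixing, reversibility or the distribution of the chains, and we give confidence intervals that are valid in finite samples. The main tool is a degree-$O(\sqrt t)$ approximation to the $t$-th power of a non-reversible transition matrix that can be estimated from one trajectory. If states are hidden, the attainable horizon drops to $T\min\{T,\log k\}^{2/S}$, which is again sharp.

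## 1 Introduction

An index-based allocation policy ranks agents by a score and treats the first $k$ of them. Boehmer et al. [1] showed how to evaluate such a policy from a randomized control trial (RCT). Their motivating application is the mobile health program mMitra, in which a few service calls are used to keep mothers engaged.

The value of a call is all the engagement that it causes, and only part of this occurs while the trial is running. When Boehmer et al. extend the evaluation of a field trial from 10 to 25 weeks, the effects they can establish grow by up to 50%. They identify the length of the follow-up as an important design decision, and their methods measure the effect accumulated within it. This leaves the question of what a trial says about the weeks that it did not observe.

We answer this question in the behavioral model used in their experiments and in the restless bandit literature, where each agent is a Markov chain with its own transition matrix. A short trial cannot learn these matrices. An agent who changes state once in $H\gg T$ weeks will usually not move at all while observed. Nevertheless, *the effect over a horizon much longer than the trial can be estimated, and we find the exact order of the longest such horizon.*

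In **Section 3**, we discuss previous work. In **Section 4.1**, we apply the subgroup estimator of [1] to a transformed reward and obtain finite-sample confidence intervals. In **Section 4.2**, we present our main result, matching upper and lower bounds for any number of observed states. In **Section 4.3**, we solve the problem for hidden states and find the exact error exponent for long trials. In **Section 5**, we draw consequences for trial design. The appendices contain the remaining proofs.

## 2 Preliminaries

Fix a number of states $S\ge2$. An agent has covariates $\mathbf x$ and, for each action $a\in\{0,1\}$, an initial distribution $\nu^a$ and a transition matrix $M^a$ on $[S]$. Under action $a$, its states $s_0,s_1,\dots$ form a Markov chain with these parameters. In week $t$ it earns a reward $Y_t(a)\in[0,1]$. A one-time treatment has $M^1=M^0$, and a sustained treatment may have $M^1\ne M^0$. We consider two models.

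- **Observed states.** The matrices are stochastic and the states are recorded. The reward is $Y_t=r(s_t)$ for a known $r:[S]\to[0,1]$ that attains both 0 and 1. The simulators of [1] are instances with $S=2$.
- **Hidden states.** Only the rewards are recorded. They have conditional mean $r(s_t)$ for an unknown, agent-specific $r:[S]\to[0,1]$. Here $\nu^a$ and $M^a$ may be substochastic. The missing mass goes to an additional absorbing *inactive* state with reward 0.

In both models, an agent's expected reward in week $t$ is $\nu^a(M^a)^tr$. Agents and their potential trajectories are drawn i.i.d. from an arbitrary distribution $P$.

Given the covariates $\mathbf X_n$ of $n$ agents, the policy $\pi$ selects the $k=\lceil\alpha n\rceil$ agents with the lowest index $\Upsilon(\mathbf x)$. Ties are broken by independent uniform variables. Our estimands are
$$\tau_t=\frac1k\,\mathbb E\sum_{i\in\pi(\mathbf X_n)}\big(Y_{i,t}(1)-Y_{i,t}(0)\big),\qquad \bar\tau_H=\frac1H\sum_{t=1}^H\tau_t .$$
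Thus $\bar\tau_H$ is the estimand $\tau^{\rm new}$ of [1] for the reward averaged over $H$ weeks.

**Statistics Notation.** The minimax risk is $\inf_\theta\sup_P\mathbb E|\theta-\bar\tau_H|$, where $\theta$ ranges over all estimators based on the RCT of Section 3.1. We denote it by $\mathcal R^{\rm obs}$ or $\mathcal R^{\rm hid}$, according to the model. We write
$$D=\min\{T,\log k\}.$$
Positive constants $c,C$ depend only on $S$ unless stated otherwise, and may change between lines. The norm of a matrix is its largest absolute row sum.

## 3 Challenges and Previous Work

### 3.1 Previous Approaches and RCT Design

We use the design of [1]. There are two independent arms of $n$ agents each. In the policy arm (p), the $k$ selected agents are treated. In the control arm (c), nobody is treated. We observe all covariates, and all trajectories in weeks $0,\dots,T$. The subgroup estimator, which [1] adapts from Imai and Li [2], compares the selected agents of the two arms.

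Work on long-term effects usually obtains identification from additional structure. Surrogate methods [3] use a second dataset that contains long-term outcomes. Tran, Bibaut and Kallus [4] need no such dataset, but assume that the recorded state is Markov for the population as a whole. Their simulations show severe bias when part of the state is unrecorded. Browning and Carro [5] study identification for finite mixtures of two-state chains.

### 3.2 Shortcomings and Challenges

Truncating rewards at week $T$ [1, Section 6.1.2] can miss a fraction $1-T/H$ of the effect.

Fitting one chain to each arm also fails. Suppose that half of the treated agents stay engaged forever and the others disengage permanently after one week. The fitted exit rate is about $1/T$, so the fitted long-run engagement is 0 instead of $1/2$.

In fact, $\bar\tau_H$ is not point identified. We must instead find a function of one short trajectory whose expectation approximates $\nu M^tr$ for *all* $M$. It must also be small enough to be averaged over $k$ agents.

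### 3.3 Work on Extrapolation

Newman and Rivlin [6] approximate $x^t$ on $[-1,1]$ in degree $O(\sqrt t)$. This underlies the fast-forwarding of reversible chains [7]. The argument breaks down for complex eigenvalues [8], which occur as soon as $S\ge3$.

Brown and Grabovsky [9] study a completely monotone function that is known on $[0,T]$ with relative $L^2$ error $\delta$. They show that its value at $H$ is determined up to $\delta^{(2/\pi)\arcsin(T/H)+o(1)}$. This is the closest earlier result, and the two-state exponent in Theorem 4.6 is its statistical counterpart.

Logarithmic gains from sample size also appear for unseen species [10, 11] and for populations of coins [12]. The duality argument in Appendix C is standard in this literature [11, 13].

To our knowledge, the minimax horizon for a population of Markov chains was not previously known. The main new phenomenon is that complex eigenvalues shorten the horizon when states are hidden, but affect only the constants when states are observed.

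## 4 Methodology

### 4.1 Extrapolating Subgroup Estimator

Let $g$ be a function of an agent's observations in weeks $0,\dots,T$, and let $g_i^p,g_i^c$ be its values in the two arms. Define
$$\theta(g)=\frac1k\Big(\sum_{i\in\pi(\mathbf X^p_n)}g_i^p-\sum_{i\in\pi(\mathbf X^c_n)}g_i^c\Big).$$

**Lemma 4.1.** *Suppose that $|g|\le G$, and that $|\mathbb E_{\nu,M,r}\,g-\frac1H\sum_{t=1}^H\nu M^tr|\le b$ for all $(\nu,M,r)$ in the model. Then, for every $P$,*
$$|\mathbb E\,\theta(g)-\bar\tau_H|\le2b,\qquad \operatorname{Var}\theta(g)\le 8G^2/k .$$

*Proof.* The bias bound follows by conditioning on the agents' parameters, covariates and tie-breakers.

For the variance, resample one agent in one arm. If it is selected neither before nor after, the sum for that arm is unchanged. Otherwise one summand is replaced, and this case has probability at most $2k/n$. By the Efron–Stein inequality, the sum has variance at most $\frac12\cdot n\cdot\frac{2k}n\cdot4G^2=4kG^2$. The two arms are independent. ∎

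**Confidence Intervals.** The risk of $\theta(g)$ is at most $2b+G\sqrt{8/k}$. By Chebyshev's inequality,
$$\theta(g)\pm\Big(2b+G\sqrt{8/(\beta k)}\Big)\tag{1}$$
contains $\bar\tau_H$ with probability at least $1-\beta$, for every $n$, $k$ and $P$.

### 4.2 Inference with Observed States

**Theorem 4.2 (main result).** *For all $n\ge k\ge1$, $T\ge1$ and $H\ge2T$,*
$$c\,e^{-C\,DT/H}\ \le\ \mathcal R^{\rm obs}\ \le\ C\,e^{-c\,DT/H}.$$
*In particular, $\mathcal R^{\rm obs}\to0$ if and only if $H=o(T\min\{T,\log k\})$. The upper bound is attained by an estimator $\theta(g)$. The lower bound holds already for one-time treatments and agents that use two states.*

For fixed $\beta\le1/4$, the same bounds hold for the smallest worst-case expected length of a valid confidence interval, with constants depending also on $\beta$. The interval (1) attains the upper bound.

The proof rests on the following approximation theorem. Put $q=S!$ and
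$$\mathcal N=\{N:\ 0\le N\le M^q\text{ entrywise for some substochastic }S\times S\text{ matrix }M\}.$$
The power $q$ only serves to remove periodicity.

**Theorem 4.3.** *For all integers $t\ge d\ge1$, there is a map $F(N)=\sum_jp_j(N)N^j$ with*
$$\sup_{N\in\mathcal N}\|F(N)-N^t\|\le Ce^{-cd^2/t}.$$
*Each $p_j$ is a real polynomial in the coefficients of the characteristic polynomial of $N$, and $F$ has total degree at most $d$ in the entries of $N$.*

**Intuition.** A contour integral expresses $N^t$ through resolvents, and a resolvent is an adjugate divided by a determinant. The task is therefore to divide by a determinant in low degree. We rescale the coefficients of the characteristic polynomial so that its roots become real, while the relevant determinant changes only by a constant factor. Chebyshev polynomials can then be applied to each real root separately. Their product is symmetric in the roots, so it is a polynomial in $N$.

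The form of $F$ also makes it estimable. Each of its monomials is a walk together with some cycles. We show that disconnected monomials can be discarded, and each remaining monomial is the probability of a single trajectory.

The result also describes how much a short window determines about a mixture of Markov chains.

**Corollary 4.4.** *Let $H\ge2T$. If two mixtures of $S$-state Markov chains give the same law to $(s_0,\dots,s_T)$, then their laws of $s_H$ are within $Ce^{-cT^2/H}$ in total variation. Some such pair has distance at least $ce^{-CT^2/H}$.*

### 4.3 Inference with Hidden States

**Theorem 4.5.** *For all $n\ge k\ge1$, $T\ge1$ and $H\ge2T$,*
$$c\,e^{-C\,D(T/H)^{S/2}}\ \le\ \mathcal R^{\rm hid}\ \le\ C\,e^{-c\,D(T/H)^{S/2}}.$$
*In particular, $\mathcal R^{\rm hid}\to0$ if and only if $H=o(TD^{2/S})$. The upper bound is attained by a linear combination of the weekly subgroup estimators.*

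It follows that, for $S\ge3$, the $p_j$ in Theorem 4.3 cannot be constants. Otherwise the rate of Theorem 4.2 would be attainable from rewards alone.

When the follow-up is long compared with $\log k$, we find the exact exponent.

**Theorem 4.6.** *Let $k\to\infty$, $T/\log k\to\infty$ and $T/H\to x\in(0,1)$. Then*
$$\mathcal R^{\rm hid}=k^{-\frac1\pi\arcsin(x^{S/2})+o(1)}.$$
*For $S=2$, the same formula holds for $\mathcal R^{\rm obs}$.*

For example, in the two-state model of [1], evaluating twice the observed horizon has optimal error $k^{-1/6+o(1)}$.

## 5 Consequences for Field Trials

**RCT Design.** Fix a small target error, and let $H$ and $k$ be large. Theorems 4.2 and 4.5 give the order of the shortest sufficient follow-up.

| Recorded data | Shortest follow-up $T$ |
|---|---|
| States | $\sqrt H+H/\log k$ |
| Rewards only | $H^{S/(S+2)}+H/(\log k)^{2/S}$ |

Treatments can thus replace follow-up time, but only at a logarithmic rate and only down to a floor. The bounds hold for every $n\ge k$, so enrolling more untreated agents does not improve them. Recording the state does improve them when $S\ge3$.

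**Scope.** We assume one round of allocation and time-homogeneous dynamics afterwards. Our constants deteriorate quickly with $S$, and we have not tested the estimators on field data. Some dependence on $S$ is necessary, because with sufficiently many states a deterministic delay hides the whole effect until after week $T$. We do not determine the exact exponent for $S\ge3$ observed states.

# Appendix

## A Additional Material for Section 4: General Results on Substochastic Matrices

Let $N$ be substochastic. Write $A=I-N$, let $\lambda_1,\dots,\lambda_S$ be the eigenvalues of $A$, and put $R(\zeta)=(I+A/\zeta)^{-1}$.

We use the theorem of Dmitriev and Dynkin (see [14]). It states that every eigenvalue $x$ of a nonnegative $S\times S$ matrix with spectral radius at most 1 satisfies $|\operatorname{Im}x|\le\cot(\pi/S)(1-\operatorname{Re}x)$. Hence
$$\lambda_j=0\quad\text{or}\quad|\arg\lambda_j|\le\pi/2-\pi/S.\tag{2}$$

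**Lemma A.1.** *Let $\eta>0$, $\zeta\neq0$ and $|\arg\zeta|\le\pi/2+\pi/S-\eta$. Put $\Pi=\prod_j(1+|\lambda_j|/|\zeta|)$. Then*
$$\|\operatorname{adj}(I+A/\zeta)\|\le\Pi,\qquad(\eta/\pi)^S\,\Pi\le|\det(I+A/\zeta)|\le\Pi .$$
*In particular, $\|R(\zeta)\|\le(\pi/\eta)^S$.*

*Proof.* By (2), $|\arg(\lambda_j/\zeta)|\le\pi-\eta$ whenever $\lambda_j\neq0$. So $|1+\lambda_j/\zeta|\ge\sin(\eta/2)(1+|\lambda_j/\zeta|)$, which gives the bounds on the determinant.

For $u\ge0$, the matrix $(I+uA)^{-1}=\frac1{1+u}\sum_{j\ge0}(\frac u{1+u})^jN^j$ is substochastic, and $\det(I+uA)>0$ by continuity. So $\operatorname{adj}(I+uA)\ge0$. Dividing by $u^{S-1}$ and letting $u\to\infty$ gives $\operatorname{adj}A\ge0$. The same argument applies to every principal submatrix $A_U$.

By multilinearity,
$$\operatorname{adj}(I+uA)_{ss'}=\sum_{U\supseteq\{s,s'\}}u^{|U|-1}\operatorname{adj}(A_U)_{ss'},$$
which has nonnegative coefficients in $u$. Therefore, entrywise,
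$$|\operatorname{adj}(I+A/\zeta)|\le\operatorname{adj}(I+A/|\zeta|)=\det(I+A/|\zeta|)\,(I+A/|\zeta|)^{-1}.$$
The right side has norm at most $\Pi$. ∎

Fix $\varphi\in(\pi/2,\pi/2+\pi/S)$. For $0<\varepsilon\le\varepsilon_0$, let $\mathcal C_\varepsilon$ be the counterclockwise arc $\{\varepsilon e^{i\vartheta}:|\vartheta|\le\varphi\}$. Let $\Gamma_\varepsilon$ be the path from $\varepsilon_0e^{-i\varphi}$ to $\varepsilon_0e^{i\varphi}$ that consists of this arc and two radial segments.

**Lemma A.2.** *For all sufficiently small $\varepsilon_0\le1/2$, all $N\in\mathcal N$ and all integers $t\ge0$,*
$$\Big\|N^t-\frac1{2\pi i}\int_{\Gamma_\varepsilon}(1+\zeta)^tR(\zeta)\frac{d\zeta}\zeta\Big\|\le Ce^{-ct}.\tag{3}$$
*If $\varepsilon t\ge1$, then also*
$$\Big\|N^t-\frac1{2\pi i}\int_{\mathcal C_\varepsilon}(1+\zeta)^tR(\zeta)\frac{d\zeta}\zeta\Big\|\le Ce^{-c\varepsilon t}.\tag{4}$$
*The constants depend only on $S$, $\varphi$ and $\varepsilon_0$.*

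*Proof.* We first show that 1 is the only possible eigenvalue of $N\in\mathcal N$ on the unit circle. Such an eigenvalue belongs to an irreducible diagonal block $N_U$ of spectral radius 1, and this block must be stochastic. Since $N\le M^q$, the rows of $M^q$ indexed by $U$ agree with those of $N$ and vanish outside $U$. So the eigenvalue is the $q$-th power of a unimodular eigenvalue of $M$. By Perron–Frobenius, the latter is a root of unity of order at most $S$, and the claim follows.

Put $\sigma=\sin(\pi/S)$, so that $\sigma>|\cos\varphi|$. Since $\mathcal N$ is compact, there is $\rho_1<1$ such that $|\lambda_j|\ge\sigma$ implies $|1-\lambda_j|\le\rho_1$. Take $\varepsilon_0\le|\cos\varphi|$ so small that $\rho:=|1+\varepsilon_0e^{i\varphi}|\in(\rho_1,1)$. If $\varepsilon_0\le|\lambda_j|\le\sigma$, then (2) gives
$$|1-\lambda_j|^2\le1-2\sigma\varepsilon_0+\varepsilon_0^2<\rho^2.$$
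Thus the spectrum of $-A$ lies in the open set
$$\{|1+\zeta|<\rho\}\ \cup\ \{|\zeta|<\varepsilon_0,\ |\arg\zeta|>\varphi\}\ \cup\ \{|\zeta|<\varepsilon\}.$$

The boundary of this set consists of $\Gamma_\varepsilon$ and a fixed arc of the circle $|1+\zeta|=\rho$. On that arc, $(\zeta I+A)^{-1}=R(\zeta)/\zeta$ is uniformly bounded by compactness. Cauchy's formula gives (3), with error $C\rho^t$.

On the radial segments, $|1+\zeta|\le e^{-c|\zeta|}$ and $\|R(\zeta)\|\le C$. They contribute at most $C\int_\varepsilon^\infty e^{-cut}\,du/u\le Ce^{-c\varepsilon t}$, which gives (4). ∎

Except in Appendix C.2, we take $\varphi=\pi/2+\pi/(2S)$ and fix one such $\varepsilon_0$.

## B Additional Material for Section 4.2: Upper Bound

### B.1 Dividing by the Determinant

Call a real polynomial in the coefficients of the characteristic polynomial of $N$ *spectral*. Its degree always means its total degree in the entries of $N$.

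**Lemma B.1.** *For every $u\ge1$, there is a spectral polynomial $W_u$ of degree at most $C\sqrt u$ such that every substochastic $N$ satisfies*
$$c\le W_u(N)\prod_j(1+u|\lambda_j|)\le1.$$

*Proof.* Write $\det(I+zA)=\sum_j\sigma_jz^j$ and $\prod_j(1+z|\lambda_j|)=\sum_je_jz^j$. A conjugate pair of eigenvalues contributes the factor $1+2z\operatorname{Re}\lambda+z^2|\lambda|^2$ to the determinant. By (2), this factor lies coefficientwise between $\sin(\pi/S)(1+z|\lambda|)^2$ and $(1+z|\lambda|)^2$. Real eigenvalues are nonnegative. So, with $\kappa=\sin(\pi/S)^{S/2}$,
$$\kappa e_j\le\sigma_j\le e_j.\tag{5}$$

Define $b_j=(\kappa/3)^{j^2}\sigma_j$ and $b(z)=\sum_jb_jz^j$. Newton's inequalities give $e_j^2\ge e_{j-1}e_{j+1}$. Together with (5), this yields
$$b_j^2\ge9\,b_{j-1}b_{j+1}.$$

This forces $b$ to have real roots, by a classical argument of Hutchinson [15] that we recall. Let $J$ be the number of nonzero $\lambda_j$, so that $b_j>0$ exactly for $0\le j\le J$. For $1\le j\le J$, put $z_j=b_{j-1}/b_j$. Then $z_{j+1}\ge9z_j$. At $z=-3z_j$, the absolute values of the terms of $b$ fall by a factor of at least 3 with each step away from term $j$. Hence $b(-3z_j)$ has sign $(-1)^j$. Since $b(0)=1$, the polynomial $b$ has $J$ negative roots. We can therefore write
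$$b(z)=\prod_{j=1}^S(1+z\xi_j),\qquad\xi_j\ge0,\qquad\sum_j\xi_j=b_1\le\operatorname{tr}A\le S.$$
By (5), $b(u)$ lies between $c\prod_j(1+u|\lambda_j|)$ and $\prod_j(1+u|\lambda_j|)$.

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m=\lceil\sqrt{uS}\rceil$, and set
$$f(\xi)=\frac1{1+u\xi}\Big(1-\frac{\mathsf T_m(1-2\xi/S)}{\mathsf T_m(1+2/(uS))}\Big).$$
The bracket vanishes at $\xi=-1/u$, so $f$ is a polynomial. Since $\mathsf T_m(1+y)\ge1+m^2y$ for $y\ge0$, the denominator in the bracket is at least 3. Thus $2/3\le(1+u\xi)f(\xi)\le4/3$ on $[0,S]$.

The product $\prod_jf(\xi_j)$ is symmetric in the $\xi_j$ and has total degree at most $Sm$. It is therefore a polynomial in $b_1,\dots,b_S$ of weighted degree at most $Sm$, where $b_j$ has weight $j$. Each $b_j$ is spectral of degree at most $j$. So $W_u=c'\prod_jf(\xi_j)$, with a suitable constant $c'$, has the required properties. ∎

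### B.2 Proof of Theorem 4.3

Let $\ell=c_1d^2/t$, where $c_1\le\varepsilon_0$ is chosen below. If $\ell<1$, take $F=0$. Otherwise let $\varepsilon=\ell/t\le\varepsilon_0$. For $\zeta\in\mathcal C_\varepsilon$, define
$$\Delta_\zeta=W_{1/\varepsilon}(N)\det(I+A/\zeta),\qquad V_\zeta=W_{1/\varepsilon}(N)\operatorname{adj}(I+A/\zeta).$$
By Lemmas A.1 and B.1, $\|V_\zeta\|\le1$ and $c_2\le|\Delta_\zeta|\le1$ for a constant $c_2>0$. Moreover, $R(\zeta)=V_\zeta/\Delta_\zeta$. Since $N$ is real, $\overline{\Delta_\zeta}=\Delta_{\bar\zeta}$.

With $J=\lceil2\ell/c_2^2\rceil$, put
$$\tilde R(\zeta)=V_\zeta\Delta_{\bar\zeta}\sum_{j=0}^{J-1}(1-\Delta_\zeta\Delta_{\bar\zeta})^j=R(\zeta)\big(1-(1-|\Delta_\zeta|^2)^J\big).$$
Then $\|\tilde R(\zeta)-R(\zeta)\|\le Ce^{-2\ell}$. Define
$$F(N)=\frac1{2\pi i}\int_{\mathcal C_\varepsilon}(1+\zeta)^t\tilde R(\zeta)\frac{d\zeta}\zeta .$$
On the arc, $|1+\zeta|^t\le e^\ell$. So (4) gives $\|F(N)-N^t\|\le Ce^{-\ell}+Ce^{-c\ell}$.

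By Cayley–Hamilton, the adjugate is a combination of powers of $N$ whose coefficients are complex multiples of spectral polynomials. Hence $F$ has the required form, and its coefficients are real by conjugate symmetry. Its degree is at most
$$2J(C\varepsilon^{-1/2}+S)\le C_3\,\ell\varepsilon^{-1/2}=C_3\sqrt{c_1}\,d,$$
where $C_3$ does not depend on $c_1$. Choosing $c_1\le C_3^{-2}$ completes the proof. ∎

### B.3 From Polynomials to Trajectories

**Lemma B.2.** *Let $t\ge d\ge1$ and $r:[S]\to[0,1]$. There is a function $g$ on $[S]^{d+1}$ with $|g|\le e^{Cd}$ such that, for every $\nu$ and every stochastic $N\in\mathcal N$,*
$$|\mathbb E_{\nu,N}\,g(s_0,\dots,s_d)-\nu N^tr|\le Ce^{-cd^2/t}.$$

*Proof.* Take $F$ from Theorem 4.3 and fix states $s,s'$. View a monomial in the entries of $N$ as a directed multigraph on $[S]$. Monomials of spectral polynomials are unions of cycles, and monomials of $(N^j)_{ss'}$ are walks from $s$ to $s'$. So in every monomial of $F_{ss'}$, out-degree minus in-degree equals $\mathbf 1_s-\mathbf 1_{s'}$.

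Call a monomial *connected* if its edges, together with the vertex $s$, form a weakly connected graph. By Euler's theorem, each connected monomial of $F_{ss'}$ is the product $N(\omega)$ of the transition probabilities along some walk $\omega$ from $s$ to $s'$. This walk has length at most $d$.

Connectedness depends only on the set $E$ of edges that occur. For any polynomial $f$, the sum of its terms with edge set exactly $E$ equals
$$\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}f(N_{E'}),$$
where $N_{E'}$ is $N$ with the entries outside $E'$ set to zero. If $N\in\mathcal N$, then $N_{E'}\in\mathcal N$. So deleting all disconnected monomials increases the supremum norm on $\mathcal N$ by a factor of at most $3^{S^2}$.

Apply this to $F_{ss'}-(N^t)_{ss'}$. All monomials of $(N^t)_{ss'}$ are connected. Therefore the connected part $\sum_\omega c_\omega N(\omega)$ of $F_{ss'}$ is within $Ce^{-cd^2/t}$ of $(N^t)_{ss'}$ on $\mathcal N$.

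In particular, this connected part is bounded by $C$ on the cube $[0,1/S]^{S\times S}$. The cube lies in $\mathcal N$, as we see by taking all entries of $M$ equal to $1/S$. By Bernstein's growth inequality, a polynomial of degree at most $d$ that is bounded by 1 on $[0,1/S]$ is bounded by $(4S+3)^d$ on the unit disc. Applying this in each variable, and then Cauchy's estimates, gives $\sum_\omega|c_\omega|\le e^{Cd}$.

Finally, set
$$g=\sum_{s,s'}r(s')\sum_{\omega:s\to s'}c_\omega\mathbf 1\{\text{the trajectory begins with }\omega\}.$$
Each indicator has expectation $\nu_sN(\omega)$, which proves the claim. ∎

### B.4 Putting It Together

Let $1\le d\le T/(2q)$ and $h=q\lfloor T/(2qd)\rfloor$, so that $T/(4d)\le h\le T/(2d)$.

For $t>T$, write $t=t_0+ht'$ with $0\le t_0<h$. Then $d\le t'\le4dt/T$ and $t_0+dh\le T$. The observed states $s_{t_0},s_{t_0+h},\dots,s_{t_0+dh}$ form a chain with initial distribution $\nu M^{t_0}$ and matrix $M^h\in\mathcal N$. Lemma B.2 gives a function $g_t$ of these states with
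$$|g_t|\le e^{Cd},\qquad|\mathbb E\,g_t-\nu M^tr|\le Ce^{-cdT/t}.\tag{6}$$
For $t\le T$, let $g_t=Y_t$.

Take $g=\frac1H\sum_{t=1}^Hg_t$ and $d=\lfloor c_4D\rfloor$, where $c_4\le1/(2q)$ is so small that $e^{Cd}\le k^{1/4}$. By Lemma 4.1, the risk of $\theta(g)$ is at most
$$Ce^{-cDT/H}+Ck^{-1/4}\le Ce^{-cDT/H}.$$
If this choice gives $d=0$, then $D$ is bounded and $g=0$ suffices. This proves the upper bound of Theorem 4.2.

The upper bound of Corollary 4.4 follows from (6), with $t=H$, $d=\lfloor T/(2q)\rfloor$ and $r$ the indicator of a set of states. It is trivial for $T<2q$. ∎

## C Additional Material for Section 4.3: Upper Bounds

We use two standard tools. First, for continuous functions $f,f_0,\dots,f_d$ on a compact space and $\delta>0$,
$$\min_w\Big(\Big\|f-\sum_jw_jf_j\Big\|_\infty+\delta\|w\|_1\Big)=\max\Big\{\int f\,d\mu:\ \|\mu\|\le1,\ \Big|\int f_j\,d\mu\Big|\le\delta\ \ \forall j\Big\}.\tag{7}$$
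Here $\|\mu\|$ is the total mass of $|\mu|$. To prove (7), write the supremum norm as a maximum over $\|\mu\|\le1$ and apply the minimax theorem.

Second, we use the two-constants theorem [16]. Suppose that an analytic function is bounded by $K$ on a domain, and by $K\delta$ on a part of the boundary, where $\delta\le1$. Then it is bounded by $K\delta^\omega$ at any point from which that part has harmonic measure $\omega$.

For a signed measure $\mu$ with $\|\mu\|\le1$ on triples $(\nu,N,r)$ with $N\in\mathcal N$, write
$$m_j=\int\nu N^jr\,d\mu,\qquad\Psi(\zeta)=\int\nu R(\zeta)r\,d\mu .$$
Then $|m_j|\le1$, and $\Psi$ is analytic for $|\arg\zeta|<\pi/2+\pi/S$.

### C.1 Upper Bound in Theorem 4.5

**Lemma C.1.** *Let $t\ge d\ge1$. If $|m_j|\le e^{-d}$ for $0\le j\le d$, then $|m_t|\le Ce^{-cd(d/t)^{S/2}}$.*

*Proof.* For $|\zeta|\ge4$, the expansion $\Psi(\zeta)=\frac\zeta{1+\zeta}\sum_{j\ge0}m_j(1+\zeta)^{-j}$ gives $|\Psi(\zeta)|\le3e^{-d}$.

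Let $\gamma=S/(S+2)$. The map $w=\zeta^\gamma$ takes the sector of analyticity onto the right half-plane. In this coordinate, Lemma A.1 gives $|\Psi|\le C(|w|/\operatorname{Re}w)^S$.

Let $\varepsilon\le\varepsilon_0$ and $\eta=\frac12\varepsilon^\gamma\cos(\gamma\varphi)$. On the half-plane $\operatorname{Re}w\ge\eta$, the function $(\eta/w)^S\Psi$ is bounded by $C$. It is bounded by $3e^{-d}$ on the part of the boundary where $|\operatorname{Im}w|\ge4$.

The image of $\mathcal C_\varepsilon$ satisfies $\operatorname{Re}w\ge2\eta$ and $|w|=\varepsilon^\gamma\le1$. By the formula for the Poisson kernel, that part of the boundary has harmonic measure at least $c\eta$ from these points. So $|\Psi|\le Ce^{-c_5d\varepsilon^\gamma}$ on $\mathcal C_\varepsilon$. If $\varepsilon t\ge1$, then (4) gives
$$|m_t|\le Ce^{\varepsilon t-c_5d\varepsilon^\gamma}+Ce^{-c\varepsilon t}.$$
Choose $\varepsilon=(c_6d/t)^{1+S/2}$ with $c_6=\min\{c_5/2,\varepsilon_0\}$. Then
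$$\varepsilon t=c_6d\varepsilon^\gamma=c_6^{1+S/2}d(d/t)^{S/2},$$
and the claim follows. If $\varepsilon t<1$, it follows from $|m_t|\le1$. ∎

Apply (7) with $\delta=e^{-d}$. We obtain weights with $\|w\|_1\le e^d$ such that $\sum_{j\le d}w_j\nu N^jr$ is uniformly within $Ce^{-cd(d/t)^{S/2}}$ of $\nu N^tr$.

Now repeat Appendix B.4 with $g_t=\sum_jw_jY_{t_0+jh}$, using the weights for the power $t'$. The bias in (6) becomes $Ce^{-cd(T/t)^{S/2}}$, and the upper bound follows. ∎

### C.2 Upper Bound in Theorem 4.6

Put $\delta=k^{-1/2}$. By (7) and Lemma 4.1, the risk is at most three times the supremum of $|\int\nu M^tr\,d\mu|$. The supremum is over $t\le H$ and over measures with $\|\mu\|\le1$ for which these integrals are bounded by $\delta$ in absolute value for all $t\le T$. The corresponding estimator uses only rewards, so this bound applies in both models.

Split $t$ into residue classes modulo $q$, and put $N=M^q$. It then suffices to bound $m_j$ for $T_1<j\le H_1$, given that $|m_j|\le\delta$ for $j\le T_1$. Here $T_1=\lfloor T/q\rfloor-1$ and $H_1=H/q$, so $T_1/H_1\to x$.

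Fix a small $\eta>0$. Constants may now depend on $\eta$. Take $\varphi=\pi/2+\pi/S-\eta/2$ and define
$$\Phi(z)=\frac1{2\pi i}\int_{\Gamma_\varepsilon}(1+\zeta)^z\Psi(\zeta)\frac{d\zeta}\zeta .$$
This entire function does not depend on $\varepsilon$. By (3), $|\Phi(j)-m_j|\le Ce^{-cj}=o(\delta)$ for integers $j\ge\eta T_1$.

Let $|\arg z|\le\pi/S-\eta$. If $\varepsilon_0$ is small enough, then $\operatorname{Re}(z\log(1+\zeta))\le-c|z||\zeta|$ on the radial segments. Choosing $\varepsilon=\min\{\varepsilon_0,1/|z|\}$ shows that $|\Phi|\le C$ on this sector.

For real $z\in[2\eta T_1,(1-\eta)T_1]$, interpolate $\Phi$ at the $2J$ nearest integers, where $J=\lceil\log k\rceil=o(T)$. Each Lagrange basis polynomial has absolute value at most $(J!)^2/(J!(J-1)!)=J$ at $z$. By Cauchy's estimates, the interpolation error is at most $C(J/(cT))^{2J}=o(\delta)$. So $|\Phi|\le CJ^2\delta$ on this interval.

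Move the vertex of the sector to $2\eta T_1$. Map it onto the right half-plane by $w=(z-2\eta T_1)^{p'}$, where $p'=\pi/(2\pi/S-2\eta)$. The interval becomes the slit $(0,w_0]$ with $w_0=((1-3\eta)T_1)^{p'}$. From a real point $w>w_0$, this slit has harmonic measure $\frac2\pi\arcsin(w_0/w)$. Hence, for $T_1<j\le H_1$,
$$|m_j|\le C(J^2\delta)^{\frac2\pi\arcsin\left(((1-3\eta)T_1/H_1)^{p'}\right)}+o(\delta).$$
Let $k\to\infty$ and then $\eta\to0$. ∎

## D Additional Material for Sections 4.2 and 4.3: Lower Bounds

Let $p=1$ for observed states and $p=S/2$ for hidden states. Put $\vartheta=\pi/(2p)$.

In our constructions, covariates are independent of everything else. Untreated agents stay in an absorbing state of reward 0. A treatment only changes the initial distribution, after which the agent earns reward 1 until it falls into that absorbing state.

We call the expected reward of such an agent, as a function of $t$, a *survival curve*. With observed states we allow one transient state, and with hidden states we allow $S$. A sequence has *mass* at most $K$ if it is the integral of survival curves against a signed measure $\mu$ with $\|\mu\|\le K$.

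### D.1 Sequences of Small Mass

**Lemma D.1.** *For $y\ge0$ and complex $\chi$ with $|\chi|\le1$, the sequence*
$$t\mapsto\operatorname{Re}\Big[\chi\exp\Big(-\frac tH\big(1+ye^{i(\pi/2-\vartheta)}\big)\Big)\Big]$$
*has mass at most $C(1+y)$.*

*Proof.* For $p=1$, the exponential is itself a survival curve with one transient state.

For $p=S/2$, let $\omega=e^{-2\pi i/S}$, so that $1-\omega=2\sin(\pi/S)\,e^{i(\pi/2-\vartheta)}$. Put
$$y'=\frac y{2H\sin(\pi/S)},\qquad u=\frac1H+y',\qquad\rho=\frac{y'}u.$$
The exponential is then $e^{-\lambda t}$ with $\lambda=u(1-\rho\omega)$.

Consider the continuous-time chain that moves from $j$ to $j+1$ at rate $u$ for $j<S$. From $S$, it moves to 1 at rate $u\rho^S$ and becomes inactive at rate $u(1-\rho^S)\ge1/H$. Let $Q$ be its generator restricted to $[S]$.

The row vector with entries $v_j=(\rho\omega)^{S-j}v_S$ satisfies $vQ=-\lambda v$. Summing the coordinates of this identity gives $\lambda\,v\mathbf 1=u(1-\rho^S)v_S$. We may therefore normalize $v$ so that $v\mathbf 1=1$, and then
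$$\|v\|_1\le S|v_S|\le SH|\lambda|\le S(1+y).$$
With $M=e^Q$, we have $e^{-\lambda t}=\sum_jv_j(M^t\mathbf 1)_j$. Each $(M^t\mathbf 1)_j$ is a survival curve. ∎

Call a function $B$ *$\ell$-admissible* if it is analytic for $|\arg w|<3\pi/4$, real for $w>0$, and satisfies
$$|B(w)|\le\exp\big(3\ell\,(-\operatorname{Re}w)_+/|w|^2\big)\qquad\text{for }|\arg w|\le2\pi/3.$$
With $J=2S+3$, define
$$\psi(z)=\frac{e^{-z}z^J}{(1+z)^{J+2}},\qquad m(t)=\psi(t/H)\,B\big((t/H)^p\big),\qquad m(0)=0.\tag{8}$$

**Lemma D.2.** *If $B$ is $\ell$-admissible, then $m$ has mass at most $C(1+\ell)^3$.*

*Proof.* Let $f(z)=z^J(1+z)^{-J-2}B(z^p)$, and let $f_+(u)=f(ue^{i\vartheta})$ for $u>0$. By admissibility, $|B(z^p)|\le C$ on the disc of radius $cu/(1+\ell u^{-p})$ around $ue^{i\vartheta}$. Cauchy's estimates give
$$|f_+^{(j)}(u)|\le Cu^{J-j}(1+u)^{-J-2}(1+\ell u^{-p})^j,\qquad0\le j\le3.$$

Put $\hat f(y)=\int_0^\infty f_+(u)e^{iyu}du$. Since $J\ge3p+3$, we can integrate by parts three times without boundary terms. This gives
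$$|\hat f(y)|\le C(1+\ell)^3\min\{1,y^{-3}\}.$$

The function $f$ is continuous on the closed sector $|\arg z|\le\vartheta$ and is $O(|z|^{-2})$ at infinity. For $z>0$, Cauchy's formula on this sector gives
$$f(z)=-\frac1\pi\operatorname{Im}\int_0^\infty\frac{f_+(u)\,du}{u-ze^{-i\vartheta}}=\frac1\pi\operatorname{Re}\int_0^\infty\hat f(y)\exp\big(-zye^{i(\pi/2-\vartheta)}\big)dy.$$
The second equality uses $1/v=-i\int_0^\infty e^{iyv}dy$ for $\operatorname{Im}v>0$. The final expression also equals $f(z)$ at $z=0$, by continuity.

Since $m(t)=e^{-t/H}f(t/H)$, Lemma D.1 bounds its mass by $C\int_0^\infty(1+y)|\hat f(y)|\,dy\le C(1+\ell)^3$. ∎

### D.2 Two Populations

**Lemma D.3.** *Let $B$ be $\ell$-admissible, and suppose that*
$$|m(t)-m(t-1)|\le\frac C{T\sqrt k}\qquad\text{for }1\le t\le T.\tag{9}$$
*Then the minimax risk is at least $c(1+\ell)^{-3}\,|\bar m|$, where $\bar m=\frac1H\sum_{t=1}^Hm(t)$.*

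*Proof.* Let $\mu=\mu_+-\mu_-$ represent $m$ as in Lemma D.2. Let $K=C'(1+\ell)^3$, with $C'$ so large that $K\ge2\|\mu\|$.

Define $P_\pm$ by drawing the behavior of a treated agent from three components. The survival curve $e^{-t/T}$ has weight $1/2$. The second component is $\mu_\pm/K$. The zero curve has the remaining weight. Then
$$\tau_t(P_+)-\tau_t(P_-)=m(t)/K\qquad\text{for all }t.$$

Only the $k$ treated agents are informative. Each reveals its number of active weeks, which lies in $\{0,\dots,T+1\}$.

- The outcome 0 has the same probability under both populations, since $m(0)=0$.
- An outcome $t\in\{1,\dots,T\}$ has probability at least $c/T$. Its two probabilities differ by $|m(t)-m(t-1)|/K$.
- The outcome $T+1$ has probability at least $c$. Its two probabilities differ by $|m(T)|/K$.

By (9), the $\chi^2$-divergence for one agent is at most $C/(kK^2)$. This is at most $1/(4k)$ if $C'$ is large. So the laws of the whole trial are within $\frac12\sqrt{e^{1/4}-1}<0.3$ in total variation.

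By Le Cam's two-point bound, the risk is at least $0.35|\bar m|/K$. Likewise, an interval with coverage at least $3/4$ contains both estimands with $P_+$-probability at least $0.2$. Its expected length is therefore at least $0.2|\bar m|/K$. ∎

### D.3 The Limit Set by the Follow-Up

Let $H\ge2T$ and $w_j=(j/H)^p$. As in classical Müntz approximation, take the Blaschke product
$$B(w)=\prod_{j=1}^T\frac{w-w_j}{w+w_j},\qquad\ell=\sum_{j=1}^Tw_j\le T(T/H)^p.$$
Factor $j$ has squared modulus $1-4w_j\operatorname{Re}w/|w+w_j|^2$. For $\pi/2\le|\arg w|\le2\pi/3$, we have $|w+w_j|^2\ge\frac34|w|^2$. So $B$ is $\ell$-admissible.

The sequence $m$ vanishes at $0,\dots,T$, so (9) holds. It is positive afterwards. For $3H/4\le t\le H$, we have $w_j/(t/H)^p\le2/3$ for all $j$, and hence $m(t)\ge ce^{-C\ell}$. By Lemma D.3, the risk is at least
$$c\exp\big(-CT(T/H)^p\big).\tag{10}$$

Here the two populations give exactly the same law to weeks $0,\dots,T$. Their expected treated rewards in week $H$ differ by $m(H)/K$. For $p=1$, this proves the lower bound of Corollary 4.4.

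### D.4 The Limit Set by the Number of Treatments

Let $H>T$, $w_0=(T/H)^p$ and $L=\frac1\pi\big(\log k+4\log(2+\log k)\big)$. Take
$$B(w)=\frac{\cosh\big(L\arccos(w_0/w)\big)}{\cosh(L\pi/2)},\qquad\ell=Lw_0.$$
Since $\cosh$ is even, $\cosh(L\arccos u)$ is analytic on $\mathbb C\setminus(-\infty,-1]$.

For $\operatorname{Re}u\ge0$, we have $0\le\operatorname{Re}\arccos u\le\pi/2$. For $\pi/2\le|\arg u|\le2\pi/3$, the derivative of $\arccos$ has modulus at most 1 on the horizontal segment from $u$ to the imaginary axis. So $\operatorname{Re}\arccos u\le\pi/2+|\operatorname{Re}u|$ in that range. Hence $B$ is $\ell$-admissible.

For real $t\in(0,T]$, put $u=(T/t)^p\ge1$. The numerator of $B((t/H)^p)$ is then $\cos(L\operatorname{arccosh}u)$, whose derivative in $u$ has modulus at most $L^2$. We also have
$$\Big|\frac{du}{dt}\Big|=\frac{pT^p}{t^{p+1}},\qquad\psi(t/H)\le(t/T)^J,\qquad\Big|\frac d{dt}\psi(t/H)\Big|\le\frac CT.$$
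Therefore
$$|m'(t)|\le\frac{C(1+L^2)}{T\cosh(L\pi/2)}\le\frac C{T\sqrt k}.$$
So (9) holds, and $|m(t)|\le Ck^{-1/2}$ for $t\le T$.

For $t\ge T$, we have $m(t)\ge\frac12\psi(t/H)\exp\big(-L\arcsin((T/t)^p)\big)>0$. Consequently, for every fixed $\eta>0$ with $(1-\eta)H\ge T$,
$$\bar m\ \ge\ c_\eta\exp\Big(-L\arcsin\Big[\Big(\frac T{(1-\eta)H}\Big)^p\Big]\Big)-Ck^{-1/2}.\tag{11}$$

**Lower bounds in Theorems 4.2 and 4.5.** Let $H\ge2T$ and $\eta=1/4$. Since $\arcsin(2/3)<\pi/4$, the first term in (11) is at least $ck^{-1/4}$. It is thus at least twice the second term once $k\ge k_0$, for a constant $k_0$. Lemma D.3 then shows that the risk is at least
$$c\exp\big(-C(T/H)^p\log k\big).\tag{12}$$
For $k<k_0$, the construction for $k_0$ still satisfies (9) and gives a constant lower bound. So (12) holds for all $k$. The larger of (10) and (12) is at least $c\exp(-CD(T/H)^p)$, as claimed. ∎

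**Lower bound in Theorem 4.6.** Here $p=S/2$, $L=(1+o(1))\frac1\pi\log k$ and $(1+\ell)^3=k^{o(1)}$. For fixed $\eta<1-x$, the first term in (11) dominates as $k\to\infty$. By Lemma D.3, the risk is at least
$$k^{-\frac1\pi\arcsin\left((x/(1-\eta))^{S/2}\right)+o(1)}.$$
Letting $\eta\to0$ completes the proof. ∎
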